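# Exact Newton reinforcement learning for strongly regular model predictive control from first-order sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order reinforcement learning (RL) is attractive for tuning model predictive control (MPC), because every transition requires solving an optimization problem. The superlinear guarantee for Gauss-Newton updates needs a twice differentiable policy and a parameterization that contains the optimal policy. A constrained MPC with few parameters generally offers neither. Second-order sensitivities do not repair this, since they miss the curvature created where the active set changes.

This work obtains the full policy Hessian from first-order sensitivities, without any richness assumption. We consider compact state and parameter sets, a plant that depends smoothly on the action, and a continuous MPC solution that satisfies constraint independence and the strong second-order condition. If the controller explores through a random linear cost on its first input, one MPC solve per transition yields a matrix that equals the Hessian at almost every parameter and is a Newton derivative of the gradient at every parameter. Near a stationary point where this matrix is uniformly invertible, Newton's method converges superlinearly. For plants with a smooth transition density, the rate is quadratic for linear MPC. With one extra solve per transition, it is also quadratic for deterministic nonlinear MPC if the switching surfaces are transversal and the plant data are Lipschitz in the state. In both quadratic cases, given likelihood-ratio derivatives with bounded second moments, local accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ updates and $O(\epsilon^{-2})$ episodes at fixed confidence.

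## 1. Introduction

Model predictive control (MPC) selects each input by solving a constrained optimal control problem. Its model, cost and constraints can be given tunable parameters, which reinforcement learning (RL) then adjusts to improve closed-loop performance (Gros and Zanon, 2020). Such policies have few parameters and are expensive to evaluate, so fast convergence is worth a more elaborate update.

Several second-order updates have been developed. Furmston et al. (2016) study approximate Newton methods for stochastic policies. Kordabad et al. (2022) derive the Hessian for smooth deterministic policies, together with an approximation that is exact at the optimal policy. Brandner and Lucia (2024) evaluate this approximation for MPC through second-order sensitivities, which involve third derivatives of the Lagrangian; see also Dyro et al. (2022). Brandner, Gros and Lucia (2025) show that the expensive term can be dropped. Their Gauss-Newton update remains superlinear if the policy is twice differentiable and the parameterization is rich enough to contain the optimal policy.

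These conditions conflict with the usual reasons for choosing MPC. A controller with few parameters rarely contains the optimal policy, and inequality constraints give it kinks. Existing treatments of the kinks use nonsmooth first-order analysis (Zuliani et al., 2026) or smooth the controller with a barrier (Zhang et al., 2026). Section 4 gives a scalar MPC whose best parameter repels the Gauss-Newton iteration, even after all omitted terms of the smooth Hessian formula are restored.

We show that first-order sensitivities nevertheless contain all the curvature. Add a random term $d^\top u_0$ to the MPC cost, as proposed for safe exploration by Gros and Zanon (2019). Let $p$ be the density of $d$, $\Psi$ the optimal value of the MPC, $U$ the Jacobian of its action in the parameters $\theta$, and $Q$ the action-value function. Under the assumptions below, the Hessian of the return is, for almost every $\theta$,

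$$
H=\mathbb E\Big[\underbrace{U^\top Q_{aa}U}_{\text{Gauss-Newton}}+Q_{\theta a}U+U^\top Q_{\theta a}^\top-\big(\nabla_aQ^\top\nabla\log p+\operatorname{tr}(Q_{aa}\Psi_{dd})\big)\Psi_{\theta\theta}\Big].\tag{1}
$$

The last term is a scalar multiple of the Hessian of the MPC value. It accounts for the whole second-order sensitivity tensor and for every switching surface. The matrices $U$, $\Psi_{dd}$ and $\Psi_{\theta\theta}$ all come from the factorization already used for the policy gradient.

All results assume compact state and parameter sets and a continuous, strongly regular MPC solution (Assumption 2). None assumes richness. The contributions are the following.

1. For plants with a transition density that is smooth in the action, (1) is a Newton derivative of the policy gradient at every parameter, with no strict complementarity assumption (Theorem 1). A backward recursion gives the same result for smooth finite-horizon simulators, including deterministic ones (Theorem 3).
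2. For the deterministic MPC policy, one extra solve per transition approximates the true Hessian to first order in the size of a cost perturbation. This requires Lipschitz densities and plant derivatives, and transversal switching surfaces (Theorem 2).
3. Under a nonsingularity condition, the Newton iterations converge locally superlinearly. They converge quadratically for linear or transversal MPC in Theorem 1, and in the setting of Theorem 2 (Corollary 1). In these quadratic cases, a moment condition on the plant gives a doubly logarithmic number of updates with sampled data (Theorem 4).

Compared with Gauss-Newton, (1) needs one more quantity from the plant, the mixed derivative $Q_{\theta a}$. It can be estimated along the same episodes when the plant model is differentiable.

Several ingredients have precedents. Integration by parts against a noise density is the device of Stein (1981), and Berthet et al. (2020) use it to differentiate perturbed optimizers in the perturbed cost vector. Here only the first input is perturbed, while $\theta$ may enter the model, cost and constraints in any smooth way. Khanduri et al. (2025) perturb all lower-level variables of a bilevel program to obtain differentiability and a first-order method. Differences of perturbed value functions underlie equilibrium propagation (Scellier and Bengio, 2017). The closest precedent for Theorem 2 is Yang et al. (2026), who take differences of value Hessians for unconstrained, strongly convex lower-level problems. With constraints, such a difference quotient can be unbounded and its pointwise limit can give the wrong Hessian, so its expectation must be analyzed instead. Curvature concentrated on switching surfaces also occurs in contextual linear optimization (Ziliaskopoulos et al., 2026). To our knowledge, identity (1) and the resulting Newton theory across active-set changes are new.

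Section 2 fixes the setting. Section 3 contains the results and their proofs. Section 4 works out an example, and Section 5 discusses the limits of the results.

## 2. Preliminaries

### 2.1. Markov decision processes

The state space $\mathcal S\subset\mathbb R^{n_s}$ is compact. The parameters lie in a closed ball $\Theta\subset\mathbb R^{n_\theta}$, and statements about derivatives refer to its interior. The action is $a=u(s,\theta,d)$, where $d$ lies in a closed ball $D\subset\mathbb R^{n_a}$ around the origin. All such actions lie in an open convex set $\mathcal A$. We consider two policies.

- The **deterministic policy** uses $d=0$.
- The **exploring policy** draws $d$ independently at each step from a density $p\in C^1(\mathbb R^{n_a})$ supported in $D$. We write $\omega=-\nabla p/p$ and require $\mathbb E\|\omega\|^2<\infty$. An example is $p(d)\propto\max(0,r^2-\|d\|^2)^2$.

**Assumption 1.** The discount factor satisfies $0<\gamma<1$, and the initial state has a bounded density $\rho_0$ on $\mathcal S$. The reward $R(s,a)$ and the transition density $\rho(s^+|s,a)$ on $\mathcal S$ are Borel and three times continuously differentiable in $a\in\mathcal A$. They are bounded together with these derivatives.

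No smoothness in the state is required, so the reward may contain exact penalties for state constraints. For either policy, the value functions and the return are

$$
Q_\theta(s,a)=R(s,a)+\gamma\!\int\!\rho(s^+|s,a)V_\theta(s^+)\,ds^+,\qquad
V_\theta(s)=\mathbb E_d\,Q_\theta(s,u(s,\theta,d)),\qquad
J(\theta)=\int\!\rho_0V_\theta .\tag{2}
$$

Let $\rho_\theta$ be the discounted sum of the closed-loop state densities, and write $\mathbb E_\theta[f]=\int\rho_\theta(s)\,\mathbb E_df(s,d)\,ds$. The letter $C$ denotes constants that depend on the problem data, including $p$.

### 2.2. Second-order policy optimization

Given the gradient $g=\nabla J$ and a curvature matrix $H_k$, the Newton update is

$$
\theta_{k+1}=\theta_k-H_k^{-1}g(\theta_k).\tag{3}
$$

The gradient will not always be differentiable, so we use a notion from the theory of semismooth Newton methods (Qi and Sun, 1993; Hintermüller et al., 2002). A bounded Borel matrix function $B$ is a *Newton derivative* of a Lipschitz map $F$ on an open set if, at every point $\bar y$,

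$$
F(y)-F(\bar y)-B(y)(y-\bar y)=o(\|y-\bar y\|)\quad\text{as }y\to\bar y.\tag{4}
$$

The chain and product rules follow directly from (4). By dominated convergence, Newton derivatives pass through expectations when the bounds and Lipschitz constants are uniform. If $B$ is continuous at $\bar y$, then $B(\bar y)$ is the ordinary derivative. We need one further property.

**Lemma 1.** *Let $F(x,d)$ have the Newton derivative $(B_x,B_d)$, and fix $\bar x$. For almost every $\bar d$, the map $F(\bar x,\cdot)$ has derivative $B_d(\bar x,\bar d)$ at $\bar d$, and $B_d(x,\bar d)\to B_d(\bar x,\bar d)$ as $x\to\bar x$. In particular, taking $x$ absent, a Newton derivative equals the derivative almost everywhere.*

*Proof.* Let $E_{n,k}$ be the set of $d$ for which the remainder in (4) at $\bar y=(\bar x,d)$ is at most $\|y-\bar y\|/n$ whenever $\|y-\bar y\|<1/k$. These sets are relatively closed, and for each $n$ they cover all $d$. By the theorems of Rademacher and Lebesgue, almost every $\bar d$ has two properties: $F(\bar x,\cdot)$ has a derivative $L$ at $\bar d$, and for each $n$ the point $\bar d$ is a density point of some $E_{n,k}$.

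Fix such a point, an integer $n$ and a unit vector $e$. For small $r>0$ there is $d\in E_{n,k}$ with $\bar d-d=re+o(r)$. Apply the remainder bound with $y=(x,\bar d)$ and $\|x-\bar x\|\le r^2$. The increment of $F$ is $rLe+o(r)$, and the linear term is $rB_d(x,\bar d)e+o(r)$. Hence

$$
\sup_{\|x-\bar x\|\le r^2}\|(B_d(x,\bar d)-L)e\|\le 1/n+o(1).
$$

Let $r\to0$ and then $n\to\infty$. ∎

### 2.3. Parameterized model predictive control and its sensitivities

Let $z$ collect the predicted states, inputs and slacks, and let $\zeta=(s,\theta,d)$. The action $u(\zeta)$ is the first input $u_0$ in the solution of

$$
\min_z\ \Phi(z;s,\theta)+d^\top u_0\quad\text{s.t.}\quad c(z;s,\theta)\le0,\quad c^{\rm eq}(z;s,\theta)=0.\tag{5}
$$

The perturbation leaves the feasible set unchanged. We denote the objective value at the solution by $\Psi(\zeta)$.

**Assumption 2.** The functions in (5) are $C^\infty$. On a neighborhood of $Z=\mathcal S\times\Theta\times D$, the controller uses a Karush-Kuhn-Tucker (KKT) point $\chi(\zeta)$ that is continuous in $\zeta$. It satisfies the linear independence constraint qualification and the strong second-order sufficient condition.

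The last condition means that the Hessian of the Lagrangian is positive definite on the null space of the gradients of the equalities and of the inequalities with positive multiplier. Weakly active constraints, meaning active ones with zero multiplier, are allowed.

We call (5) *linear MPC* if $\Phi$ is quadratic and the constraints are affine in $(z,s)$, with coefficients that depend smoothly on $\theta$. Assumption 2 holds, for example, for strictly convex linear MPC with nondegenerate input boxes and a separate, quadratically penalized free slack for each state constraint.

A set $A$ of inequalities is *admissible* at $\zeta$ if it contains only active constraints and includes all those with positive multiplier. The solver may return any admissible set $A(\zeta)$, chosen in a Borel way. Let $\mathcal L_A$ be the Lagrangian in which $A$ is imposed as equalities and the other inequalities and their multipliers are dropped. The first-order sensitivity $X$ and the value Hessian $\Psi''$ are defined by

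$$
\nabla^2_{\chi\chi}\mathcal L_A\,X=-\nabla^2_{\chi\zeta}\mathcal L_A,\qquad
\Psi''=\nabla^2_{\zeta\zeta}\mathcal L_A+\nabla^2_{\zeta\chi}\mathcal L_A\,X.\tag{6}
$$

We write $\Psi_{\theta\theta}$, $\Psi_{dd}$ and $U=\Psi_{d\theta}$ for the blocks of $\Psi''$ with $A=A(\zeta)$. These three blocks require one factorization and $n_\theta+n_a$ right-hand sides. No third derivative occurs.

The next lemma collects standard facts. It uses the theorem of Robinson (1980) that, under the two regularity conditions in Assumption 2, the KKT point is locally unique for all nearby values of $\zeta$.

**Lemma 2.** *Under Assumption 2, $\Psi$ is continuously differentiable, $\nabla\Psi$ is Lipschitz on $Z$ with Newton derivative $\Psi''$, and*

$$
u=\nabla_d\Psi.\tag{7}
$$

*Each $\zeta^\circ\in Z$ is the center of an open ball, called a chart, with the following properties. For each set $A$ admissible at $\zeta^\circ$ there are smooth functions $\Psi^A$ and $\sigma_i^A$ with bounded derivatives, where $i$ ranges over the constraints weakly active at $\zeta^\circ$. At every point of the chart:*

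1. *the admissible sets are exactly those $A$ with $\sigma_i^A\ge0$ for all $i$, and $A$ is the only admissible set if these inequalities are strict;*
2. *for admissible $A$, we have $\Psi=\Psi^A$ and $\nabla\Psi=\nabla\Psi^A$, and (6) gives $\nabla^2\Psi^A$.*

*For linear MPC, the switching functions $\sigma_i^A$ are affine in $(s,d)$.*

*Proof.* By continuity of $\chi$, a set admissible near $\zeta^\circ$ is admissible at $\zeta^\circ$. For each such $A$, the KKT matrix in (6) is nonsingular. The implicit function theorem gives a smooth, locally unique solution $\chi^A$ of $\nabla_\chi\mathcal L_A=0$. Set $\Psi^A=\mathcal L_A(\chi^A;\zeta)$. Let $\sigma_i^A$ be the $i$-th multiplier of $\chi^A$ if $i\in A$, and the value of $-c_i$ at $\chi^A$ otherwise.

If $A$ is admissible, then $\chi=\chi^A$ and all $\sigma_i^A\ge0$. Conversely, these inequalities make $\chi^A$ a KKT point of (5), which equals $\chi$ by Robinson's theorem. If they are strict, no constraint is weakly active.

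Differentiating gives $\nabla\Psi^A=\nabla_\zeta\mathcal L_A(\chi^A;\zeta)$, which is the same for all admissible $A$ and has $d$-component $u$. Differentiating again gives (6). Near any point, each increment of $\Psi$ from that point is an increment of an admissible piece $\Psi^A$, and the same holds for this common gradient. This proves the differentiability, the Lipschitz property and (4). For linear MPC, $\chi^A$ solves a linear system whose right-hand side is affine in $(s,d)$ and whose matrix depends only on $\theta$. ∎

## 3. Exact Newton policy optimization from first-order sensitivities

We compare two parameters $\theta$ and $\bar\theta$. We put $h=\theta-\bar\theta$ and mark quantities evaluated at $\bar\theta$ with a bar. Let $b(s,d)=1$ if $A(s,\theta,d)$ is not admissible at $(s,\bar\theta,d)$, and $b(s,d)=0$ otherwise. Then

$$
\|\nabla\Psi-\nabla\bar\Psi-\Psi_{\zeta\theta}h\|\le C\|h\|(\|h\|+b).\tag{8}
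$$

Indeed, cover $Z$ by finitely many charts. If $h$ is small and $b=0$, both points lie in one chart and share a smooth piece, so Taylor's theorem applies. Otherwise the Lipschitz bound suffices.

For the exploring policy, let $m$ be the Lebesgue measure of $\{b=1\}\subset\mathcal S\times D$. For the deterministic policy, let $m$ be the Lebesgue measure of $\{s:b(s,0)=1\}$. For fixed $(s,d)$, the indicator $b$ vanishes once $\theta$ is close enough to $\bar\theta$. Hence $m\to0$ as $\theta\to\bar\theta$, for every $\bar\theta$.

### 3.1. Increments of the policy gradient

By (7), the action is itself a partial derivative. Its derivative in $\theta$ is therefore also a derivative in $d$, which can be integrated by parts. We state this for $x=(s,\theta)$.

**Lemma 3.** *Let Assumption 2 hold, and let $d$ have density $p$. For every $x$ and every Lipschitz map $w:D\to\mathbb R^{n_a}$,*

$$
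\mathbb E_d\big[\Psi_{dx}^\top w\big]=\mathbb E_d\big[(w^\top\omega-\operatorname{div}w)\,\nabla_x\Psi\big].\tag{9}
$$

*Moreover, for every $s,\theta,\bar\theta$ and almost every $d$, we have $\nabla_d\bar u=\bar\Psi_{dd}$ and*

$$
\|U-\bar U\|+\|\Psi_{dd}-\bar\Psi_{dd}\|\le C(\|h\|+b).\tag{10}
$$

*Proof.* Fix $x$, a chart and a set $A$. The Lipschitz map $d\mapsto\nabla\Psi-\nabla\Psi^A$ vanishes where $A$ is admissible. The derivative of a Lipschitz map vanishes almost everywhere on its zero set (Evans and Gariepy, 2015). Thus, for almost every $d$,

$$
\nabla_d(\nabla\Psi)=\nabla_d(\nabla\Psi^A)\quad\text{for every admissible }A.
$$

Since $\nabla^2\Psi^A$ is symmetric, $\Psi_{dx}^\top=\nabla_d(\nabla_x\Psi)$ and $\Psi_{dd}=\nabla_du$ almost everywhere. Integration by parts gives (9), because $p$ vanishes on $\partial D$ and $p\omega=-\nabla p$.

The displayed identity also shows that, for almost every $d$, the blocks $\bar U$ and $\bar\Psi_{dd}$ do not depend on the admissible set. If $b=0$, they can therefore be computed with $A(s,\theta,d)$, and (10) follows from the smoothness of that piece. If $b=1$, it follows from boundedness. ∎

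We next separate the smooth part of the policy Hessian from the rest. Put $v=\nabla_aQ_\theta(s,u)$ and $Q_{aa}=\nabla_a^2Q_\theta(s,u)$. Let $(P_\theta f)(s)=\mathbb E_d\int\rho(s^+|s,u)f(s^+)\,ds^+$. Define bounded functions $G_\theta$ and $\Gamma_\theta$ by

$$
G_\theta=\mathbb E_d[U^\top v]+\gamma P_\theta G_\theta,\qquad
\Gamma_\theta(s,a)=\gamma\int\rho(s^+|s,a)G_\theta(s^+)\,ds^+.\tag{11}
$$

They play the roles of $\nabla_\theta V_\theta$ and $\nabla_\theta Q_\theta$, but their definition presupposes no differentiability in $\theta$. Let $Q_{\theta a}=\nabla_a\Gamma_\theta(s,u)\in\mathbb R^{n_\theta\times n_a}$, and set

$$
g(\theta)=\mathbb E_\theta[U^\top v]=\int\rho_0G_\theta,\qquad
M(\theta)=\mathbb E_\theta\big[U^\top Q_{aa}U+Q_{\theta a}U+U^\top Q_{\theta a}^\top\big].\tag{12}
$$

The vector $g$ is the gradient expression of Silver et al. (2014). The first term of $M$ is the Gauss-Newton matrix. The other two form the transition term of Kordabad et al. (2022).

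**Lemma 4.** *Let Assumptions 1 and 2 hold, and put $\eta=\|h\|(\|h\|+m)$. For either policy,*

$$
\|\rho_\theta-\rho_{\bar\theta}\|_\infty+\|v-\bar v\|_\infty+\|Q_{aa}-\bar Q_{aa}\|_\infty\le C\|h\|,\tag{13}
$$

$$
|J(\theta)-J(\bar\theta)-g(\theta)^\top h|\le C\eta,\tag{14}
$$

$$
\big\|g(\theta)-g(\bar\theta)-M(\theta)h-\mathbb E_{\bar\theta}[(U-\bar U)^\top\bar v]\big\|\le C\eta,\tag{15}
$$

$$
\|g(\theta)-g(\bar\theta)\|+\|M(\theta)-M(\bar\theta)\|\le C\Big(\|h\|+\int_{\mathcal S}\mathbb E_d\|U-\bar U\|\,ds\Big).\tag{16}
$$

*Proof.* Since $\rho$ is bounded, $\|P_{\bar\theta}^kf\|_\infty\le C\|f\|_1$ for $k\ge1$. Hence $(I-\gamma P_{\bar\theta})^{-1}$ is bounded in $L^1(\mathcal S)$ as well as in the supremum norm. Since $u$ is Lipschitz, the kernels of $P_\theta$ and $P_{\bar\theta}$ differ uniformly by $O(\|h\|)$. From (2),

$$
V_\theta-V_{\bar\theta}=\mathbb E_d[Q_\theta(s,u)-Q_\theta(s,\bar u)]+\gamma P_{\bar\theta}(V_\theta-V_{\bar\theta}).
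$$

This gives $\|V_\theta-V_{\bar\theta}\|_\infty\le C\|h\|$, and hence the bounds on $v$ and $Q_{aa}$ in (13). The state density satisfies $\rho_\theta=\rho_0+\gamma\int\rho_\theta(s)\mathbb E_d\rho(\cdot|s,u)\,ds$. Subtracting its two instances bounds $\rho_\theta-\rho_{\bar\theta}$ first in $L^1$ and then uniformly. This proves (13).

The function $e=V_\theta-V_{\bar\theta}-G_\theta^\top h$ satisfies

$$
(I-\gamma P_{\bar\theta})e=\mathbb E_d[Q_\theta(s,u)-Q_\theta(s,\bar u)-v^\top Uh]-\gamma\big((P_\theta-P_{\bar\theta})G_\theta\big)^\top h.
$$

By (7) and (8), the right-hand side has $L^1$ norm $O(\eta)$. Thus $\|e\|_1\le C\eta$, which proves (14). Integrating $e$ against $\gamma\nabla_a\rho$ gives, uniformly in $(s,a)$,

$$
\nabla_aQ_\theta-\nabla_aQ_{\bar\theta}=(\nabla_a\Gamma_\theta)^\top h+O(\eta).
$$

Taylor expansion in the action and (8) now yield

$$
v-\bar v=Q_{aa}Uh+Q_{\theta a}^\top h+O(\eta+\|h\|b),\qquad
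\Gamma_\theta(s,u)-\Gamma_\theta(s,\bar u)=Q_{\theta a}Uh+O(\eta+\|h\|b).
$$

Finally, (11) implies

$$
(I-\gamma P_{\bar\theta})(G_\theta-G_{\bar\theta})=\mathbb E_d\big[(U-\bar U)^\top\bar v+U^\top(v-\bar v)+\Gamma_\theta(s,u)-\Gamma_\theta(s,\bar u)\big].\tag{17}
$$

So $g(\theta)-g(\bar\theta)$ is $\mathbb E_{\bar\theta}$ of the bracket. Insert the two expansions. In the terms linear in $h$, replace $\mathbb E_{\bar\theta}$ by $\mathbb E_\theta$, which costs $O(\|h\|^2)$ by (13). This gives (15).

Equation (17) also bounds $\|G_\theta-G_{\bar\theta}\|_1$, and hence $\|Q_{\theta a}-\bar Q_{\theta a}\|_\infty$, by the right-hand side of (16). Together with (13), this proves (16). ∎

### 3.2. Exact policy Hessian under safe exploration

The remaining term in (15) contains $U-\bar U$, which jumps at active-set changes. Lemma 3 converts it into an increment of the Lipschitz function $\nabla_\theta\Psi$.

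**Theorem 1.** *Let Assumptions 1 and 2 hold for the exploring policy, and define*

$$
H(\theta)=M(\theta)+\mathbb E_\theta[\kappa\,\Psi_{\theta\theta}],\qquad
\kappa=v^\top\omega-\operatorname{tr}(Q_{aa}\Psi_{dd}).\tag{18}
$$

*(a) The return $J$ has the Lipschitz gradient $g$, and $H$ is a Newton derivative of $g$. More precisely, for all $\theta$ and $\bar\theta$,*

$$
\|g(\theta)-g(\bar\theta)-H(\theta)h\|\le C\|h\|(\|h\|+m).\tag{19}
$$

*(b) We have $H=\nabla^2J$ almost everywhere. If at $\bar\theta$ strict complementarity holds for almost every $(s,d)$, then $H$ is continuous at $\bar\theta$ and $H(\bar\theta)=\nabla^2J(\bar\theta)$.*

*(c) For linear MPC, the right-hand side of (19) is $O(\|h\|^2)$ at every fixed $\bar\theta$. The same holds for nonlinear MPC if, at every point $(s,\bar\theta,d)\in Z$, the switching functions of the weakly active constraints have nonzero gradients in $(s,d)$.*

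*Proof.* (a) For fixed $s$, the field $d\mapsto\bar v(s,d)$ is Lipschitz, with divergence $\operatorname{tr}(\bar Q_{aa}\bar\Psi_{dd})$ almost everywhere. Apply (9) with this same field at $\theta$ and at $\bar\theta$, and subtract:

$$
\mathbb E_d[(U-\bar U)^\top\bar v]=\mathbb E_d\big[\bar\kappa\,(\nabla_\theta\Psi-\nabla_\theta\bar\Psi)\big].
$$

The function $p\bar\kappa$ is bounded. By (8),

$$
\mathbb E_{\bar\theta}[(U-\bar U)^\top\bar v]=\mathbb E_{\bar\theta}[\bar\kappa\,\Psi_{\theta\theta}]h+O(\eta).
$$

By (10) and (13), $p|\kappa-\bar\kappa|\le C(\|h\|+b)$ almost everywhere. We may therefore replace $\bar\kappa$ by $\kappa$ and $\mathbb E_{\bar\theta}$ by $\mathbb E_\theta$, at a further cost $O(\eta)$. With (15), this proves (19). As $H$ and $m$ are bounded, $g$ is Lipschitz. Since $m\to0$, (14) shows that $g=\nabla J$, and (19) gives (4).

(b) The first claim follows from Lemma 1. Under the stated condition, $\Psi''\to\bar\Psi''$ for almost every $(s,d)$ as $\theta\to\bar\theta$. Then (13), (16) and dominated convergence give continuity of $H$ at $\bar\theta$. Hence $H(\bar\theta)$ is the derivative of $g$.

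(c) Cover $\mathcal S\times\{\bar\theta\}\times D$ by finitely many small charts centered on it. If $h$ is small and $b=1$, some switching function is nonnegative at $\theta$ and negative at $\bar\theta$. Hence

$$
-C\|h\|\le\sigma_i^A(s,\bar\theta,d)<0.
$$

If $\sigma_i^A$ has a nonzero $(s,d)$-gradient at the center, this set has measure $O(\|h\|)$ on a small enough chart. For linear MPC, the only other possibility is that $\sigma_i^A(\cdot,\bar\theta,\cdot)$ vanishes identically, and then the set is empty. Thus $m=O(\|h\|)$. ∎

The form of the exploration matters. The problem $\min\{u^2/2:u\le\theta\}$ has solution $\min(0,\theta)$. With reward $R=a$, adding zero-mean noise to the action leaves the return $\min(0,\theta)/(1-\gamma)$, which is not differentiable. Perturbing the cost removes this kink.

### 3.3. Policy Hessian of the deterministic controller

Theorem 1 concerns the return of the exploring controller. We now treat the deterministic one. The state distribution has to do the averaging, which requires a condition on the switching surfaces. Fix $\theta^\star$ in the interior of $\Theta$.

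**Assumption 3.** (i) The densities $\rho_0$ and $\rho(\cdot|s,a)$, extended by zero, are Lipschitz on $\mathbb R^{n_s}$. The derivatives $\nabla_aR$ and $\nabla_a\rho$ are Lipschitz in $s$. All constants are uniform in the other arguments.

(ii) For every $s\in\mathcal S$ and every $A$ admissible at $(s,\theta^\star,0)$, the gradients $\nabla_s\sigma_i^A(s,\theta^\star,0)$ of the weakly active constraints are nonzero and pairwise nonparallel.

For $\tau>0$ and the coordinate vectors $e_j\in\mathbb R^{n_a}$, define

$$
H_\tau(\theta)=M(\theta)+\sum_{j=1}^{n_a}\mathbb E_\theta\left[v_j\,\frac{\Psi_{\theta\theta}(s,\theta,\tau e_j)-\Psi_{\theta\theta}(s,\theta,0)}{\tau}\right].\tag{20}
$$

Drawing $j$ uniformly and multiplying by $n_a$ gives the same expectation with one extra MPC solve per transition. The perturbed action is never applied to the plant.

**Theorem 2.** *Let Assumptions 1–3 hold for the deterministic policy. Then $\nabla J=g$ near $\theta^\star$, and $H^\star=\nabla^2J(\theta^\star)$ exists. For small $h=\theta-\theta^\star$ and small $\tau>0$,*

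$$
\|g(\theta)-g(\theta^\star)-H^\star h\|\le C\|h\|^2,\qquad
\|H_\tau(\theta)-H^\star\|\le C(\|h\|+\tau).\tag{21}
$$

*Proof.* **Step 1: the switching surfaces.** At each $s\in\mathcal S$, choose a direction that is orthogonal to none of the finitely many gradients in Assumption 3(ii). Rotate coordinates so that $s=(r,s')$ with $r$ along this direction. On a small box, and for $(\theta,d)$ near $(\theta^\star,0)$, the zero set of $\sigma_i^A$ is a smooth graph $r=\xi_i^A(s',\theta,d)$ that stays away from the two end faces. Finitely many such boxes cover $\mathcal S$.

For each nearby $(\theta,d)$, strict complementarity therefore holds for almost every $s$. The admissible sets for two such pairs differ only between corresponding graphs. This gives $m=O(\|h\|)$ and

$$
\int_{\mathcal S}\|\Psi''(s,\theta,d)-\Psi''(s,\theta',d')\|\,ds\le C(\|\theta-\theta'\|+\|d-d'\|).\tag{22}
$$

By (16) and (14), $g$ and $M$ are Lipschitz near $\theta^\star$, and $g=\nabla J$ there.

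For $i\ne k$, nonparallel gradients mean that $\nabla_{s'}(\xi_i^A-\xi_k^A)\ne0$ at the center of the box. We choose the boxes small enough that, uniformly in $(\theta,d)$,

$$
\operatorname{vol}\{s':|\xi_i^A-\xi_k^A|\le\delta\}\le C\delta\quad\text{for all }\delta>0.\tag{23}
$$

If $n_s=1$, there are no such pairs.

**Step 2: smoothness of the averaged sensitivity.** Take $\bar\theta=\theta^\star$. By Assumption 3(i), the weight $\varphi_j=\rho_{\theta^\star}\bar v_j$, extended by zero, is Lipschitz on $\mathbb R^{n_s}$. For $y=(\theta,t)$ near $y^\star=(\theta^\star,0)$, put

$$
F_j(y)=\int\varphi_j(s)\,\Psi_{\theta d_j}(s,\theta,te_j)\,ds.
$$

We claim that $F_j$ has a Lipschitz derivative. By a smooth partition of unity, we may assume that $\varphi_j$ is supported in one box. We then split the integral according to the admissible set $A$.

For fixed $s'$, the set $A$ is admissible on an interval of values of $r$, possibly empty. The ordering of the $\xi_i^A$ determines whether it is empty, and which graphs or end faces are its endpoints. The primitive

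$$
\Lambda(r,s',y)=\int_{r_0}^r\varphi_j(r',s')\,\nabla^2_{\theta d_j}\Psi^A(r',s',\theta,te_j)\,dr'
$$

has a Lipschitz derivative in $(r,y)$, uniformly in $s'$. So the integral over the interval is Lipschitz in $y$. For each strict ordering, it equals a fixed function of $y$ with Lipschitz derivative.

By (23), ties occur only for a null set of $s'$, so we may differentiate under the integral over $s'$. Again by (23), the orderings at $y$ and $y'$ differ only on a set of measure $O(\|y-y'\|)$. Outside this set the derivatives differ by $O(\|y-y'\|)$, and on it they are bounded. This proves the claim.

**Step 3: identification of the Hessian.** The expectation in (15) equals $\sum_j[F_j(\theta,0)-F_j(\theta^\star,0)]$. This gives the first bound in (21), with

$$
H^\star=M(\theta^\star)+\sum_j\nabla_\theta F_j(y^\star).
$$

Since $\nabla_\theta\Psi$ is Lipschitz and strict complementarity holds for almost every $(s,t)$, Fubini's theorem gives

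$$
\int\varphi_j\big[\nabla_\theta\Psi(s,\theta,\tau e_j)-\nabla_\theta\Psi(s,\theta,0)\big]ds=\int_0^\tau F_j(\theta,t)\,dt.
$$

Differentiate in $\theta$, using Step 1 and dominated convergence on the left and Step 2 on the right. Dividing by $\tau$ gives

$$
\int\varphi_j\,\frac{\Psi_{\theta\theta}(s,\theta,\tau e_j)-\Psi_{\theta\theta}(s,\theta,0)}{\tau}\,ds=\nabla_\theta F_j(y^\star)+O(\|h\|+\tau).
$$

By (22), the difference quotient is bounded in $L^1$, uniformly in $\tau$. By (13), replacing $\varphi_j$ with $\rho_\theta v_j$ therefore changes the integral by $O(\|h\|)$. Summing over $j$ and using the Lipschitz property of $M$ proves the second bound. ∎

### 3.4. Differentiable simulators

Assumption 1 excludes plants in which part of the next state is a deterministic function of the action, such as a stored previous input. For the exploring policy, identity (9) also covers this case, because it applies to derivatives in the state as well. The following assumption replaces Assumption 1.

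**Assumption 4.** The set $\mathcal S$ is convex, and $s_0\in\operatorname{int}\mathcal S$ has an arbitrary law. The plant is $s_{t+1}=f(s_t,a_t,w_t)\in\operatorname{int}\mathcal S$, with independent, identically distributed noise of arbitrary law. The Borel functions $f$ and $R$ are $C^2$ in $(s,a)$, and they and these derivatives are bounded uniformly in all arguments. The return is $J=\mathbb E\sum_{t<T}\gamma^tR(s_t,a_t)$, with $T<\infty$ and $0<\gamma\le1$.

Put $x=(s,\theta)$, $y=(x,a)$ and $\tilde f(y,w)=(f(s,a,w),\theta)$, and let $\tilde f_y$ be the Jacobian of $\tilde f$. Along one episode, start from $\lambda_T=0$ and $B_T=0$, and compute backward

$$
\begin{aligned}
q_t&=\nabla_yR+\gamma\tilde f_y^\top\lambda_{t+1},\\
K_t&=\nabla_y^2R+\gamma\tilde f_y^\top B_{t+1}\tilde f_y+\gamma\textstyle\sum_i\lambda_{t+1,i}\nabla_y^2\tilde f_i,\\
\lambda_t&=E_t^\top q_t,\qquad E_t=\begin{pmatrix}I\\ \Psi_{dx}\end{pmatrix},\\
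B_t&=E_t^\top K_tE_t+\big(q_{t,a}^\top\omega(d_t)-\operatorname{tr}(K_{t,aa}\Psi_{dd})\big)\Psi_{xx}.
\end{aligned}\tag{24}
$$

Apart from its last term, this is the familiar second-order backward pass (Jacobson and Mayne, 1970). Anand et al. (2026) give second-order adjoints for smooth RL policies.

**Theorem 3.** *Let Assumptions 2 and 4 hold for the exploring policy. Let $g(\theta)$ be the $\theta$-block of $\mathbb E\lambda_0$, and let $H(\theta)$ be the $\theta\theta$-block of $\mathbb EB_0$. Then $g=\nabla J$ is Lipschitz, $H$ is a Newton derivative of $g$, and $H=\nabla^2J$ almost everywhere. The estimates $\lambda_0$ and $B_0$ have second moments bounded uniformly in $\theta$, with constants that depend on $T$.*

*Proof.* Along every episode, $\lambda_t$ is bounded and $\|B_t\|\le C(1+\|B_{t+1}\|+\|\omega(d_t)\|)$. This gives the moment bound.

Let $\lambda_t(x)$ and $B_t(x)$ be the means of the recursion for episodes that start from $x$ at time $t$. Define $q_t(y)$ and $K_t(y)$ in the same way. The recursion is affine in these variables, so the means satisfy (24) with the first two lines averaged over $w$ and the last two over $d$.

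Let $V_t(x)$ be the value-to-go. We show by backward induction that $\nabla V_t=\lambda_t(\cdot)$ is Lipschitz with Newton derivative $B_t(\cdot)$. The claim is trivial at $t=T$.

Assume it at $t+1$, and drop the index $t$. By the rules in Section 2.2, the action-value function has the Lipschitz gradient $q(y)$, with Newton derivative $K(y)$. By Lemma 2, the map $\hat q(x,d)=q(x,u(x,d))$ then has the Newton derivative $(KE,\ K_{ya}\Psi_{dd})$ in $(x,d)$. Put

$$
\kappa(x,d)=\hat q_a^\top\omega-\operatorname{tr}(K_{aa}\Psi_{dd}).
$$

Fix $\bar x$ and apply Lemma 1 to $\hat q_a$. For almost every $d$, the trace term at $\bar x$ equals $\operatorname{div}_d\hat q_a(\bar x,d)$, and $\kappa(x,d)\to\kappa(\bar x,d)$ as $x\to\bar x$. Now use (9) at $x$ and at $\bar x$ with the field $\hat q_a(\bar x,\cdot)$:

$$
\lambda(x)-\lambda(\bar x)=\mathbb E_d\Big[E(x,d)^\top\big(\hat q(x,d)-\hat q(\bar x,d)\big)+\kappa(\bar x,d)\big(\nabla_x\Psi(x,d)-\nabla_x\Psi(\bar x,d)\big)\Big].
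$$

Hence $\lambda$ is Lipschitz. By dominated convergence, the right-hand side equals

$$
\mathbb E_d\big[E^\top KE+\kappa(x,d)\Psi_{xx}\big](x-\bar x)+o(\|x-\bar x\|),
$$

with all matrices evaluated at $(x,d)$. This is (4) for $B$. The chain rule also shows that $\lambda^\top$ is a Newton derivative of $V$. Since $\lambda$ is continuous, it is the gradient of $V$, which completes the induction.

Averaging over $s_0$ and applying Lemma 1 proves the theorem. ∎

### 3.5. Convergence with exact and sampled estimates

**Corollary 1.** *Let $\theta^\star$ be an interior stationary point of $J$.*

*(a) In the setting of Theorem 1 or Theorem 3, suppose that $H(\theta)^{-1}$ exists and is bounded near $\theta^\star$. Then (3) with $H_k=H(\theta_k)$ converges superlinearly from every sufficiently close starting point. Under the conditions of Theorem 1(c) at $\theta^\star$, it converges quadratically.*

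*(b) In the setting of Theorem 2, suppose that $H^\star$ is nonsingular. Then (3) with $H_k=H_{\tau_k}(\theta_k)$ and $\tau_k=\|g(\theta_k)\|$ converges locally quadratically. The iteration stops if $\tau_k=0$.*

*Proof.* With $h_k=\theta_k-\theta^\star$, we have $h_{k+1}=H_k^{-1}(H_kh_k-g(\theta_k))$. In (a), this is $o(\|h_k\|)$ by (4), or $O(\|h_k\|^2)$ by Theorem 1(c). In (b), $\tau_k=O(\|h_k\|)$, so (21) gives bounded inverses and $h_{k+1}=O(\|h_k\|^2)$. In each case a small ball around $\theta^\star$ is invariant. ∎

By Theorem 1(b), the invertibility condition holds in that setting if strict complementarity holds for almost every $(s,d)$ at $\theta^\star$ and $\nabla^2J(\theta^\star)$ is nonsingular.

It remains to replace expectations by samples. Under Assumption 1 we use likelihood ratios (Williams, 1992). Suppose that $\ell^{(1)}=\nabla_a\rho/\rho$ and $\ell^{(2)}=\nabla_a^2\rho/\rho$ can be evaluated, as can the action derivatives of $R$. Suppose also, with $0/0=0$, that

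$$
\sup_{s,a}\int\frac{\|\nabla_a\rho\|^2+\|\nabla_a^2\rho\|^2}{\rho}\,ds^+<\infty.\tag{25}
$$

Along an episode, let $Y_t=\sum_{i\ge t}\gamma^{i-t}R(s_i,a_i)$, and define

$$
\hat v_t=\nabla_aR+\gamma\ell_t^{(1)}Y_{t+1},\qquad
\hat Q_{aa,t}=\nabla_a^2R+\gamma\ell_t^{(2)}Y_{t+1},\qquad
\hat Q_{\theta a,t}=\Big(\sum_{i>t}\gamma^{i-t}U_i^\top\hat v_i\Big)\ell_t^{(1)\top}.\tag{26}
$$

Insert these into (12) and into (18) or (20), and replace $\mathbb E_\theta$ by the discounted sum along the episode. Averaging over $n$ independent episodes gives estimates $\hat g$ and $\hat H$.

**Theorem 4.** *Consider either quadratically convergent case of Corollary 1, and assume (25). There is $r_0>0$ with the following property. For $0<\epsilon<r_0$, $0<\delta<1$ and $\|\theta_0-\theta^\star\|\le r_0$, iteration (3) with the estimates $\hat g,\hat H$ and suitable batch sizes and $\tau_k$ reaches $\|\theta_N-\theta^\star\|\le\epsilon$ with probability at least $1-\delta$. It uses*

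$$
N=O(\log\log(1/\epsilon))\ \text{updates}\qquad\text{and}\qquad O(\delta^{-1}\epsilon^{-2})\ \text{episodes in total},
$$

*each of length $O(\log(1/(\delta\epsilon)))$.*

*Proof.* First take infinite episodes. Given the history up to $(s_t,d_t)$, the variables in (26) have means $v$, $Q_{aa}$ and $Q_{\theta a}$, by (2) and (11). Their conditional second moments are bounded, by (25) and Minkowski's inequality. The formulas for $g$, $H$ and $H_\tau$ are linear in these three quantities, so the estimates are unbiased.

The mean squared errors for $g$ and $H$ are at most $C/n$. For $H_\tau$ the bound is $C/(n\tau)$. Indeed, the state densities and $\Psi''$ are bounded, so by (22) the difference quotient has second moment $O(1/\tau)$.

Each estimate contains $O((i+1)^2)$ terms whose last time index is $i$, and each of these carries the factor $\gamma^i$. Truncation at length $T$ therefore adds a root mean squared error $O(T^2\gamma^T)$, with an extra factor $\tau^{-1/2}$ for (20). Below we have $\tau\ge\epsilon$ and $n=O(\delta^{-1}\epsilon^{-2})$, so the stated episode length preserves the error bounds.

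Suppose that $\|h_k\|\le r_k\le r_0$, and take $\tau_k=r_k$ when (20) is used. For small $r_0$, Theorems 1 and 2 and the invertibility hypotheses give constants $L$ and $C_0$ with

$$
\|H_k^{-1}\|\le L,\qquad\|g(\theta_k)-H_kh_k\|\le C_0r_k^2.
$$

Put $C_1=6LC_0$, require $r_0\le\min\{1/3,\,1/(2C_1)\}$, and set $r_{k+1}=\max\{\epsilon,C_1r_k^2\}$. The first index $N$ with $r_N=\epsilon$ is $O(\log\log(1/\epsilon))$. Consider the event

$$
\|\hat g-g(\theta_k)\|\le\frac{r_{k+1}}{6L},\qquad\|\hat H-H_k\|\le\frac{r_{k+1}}{6Lr_k}.
$$

On this event $\|\hat H^{-1}\|\le2L$, and

$$
\|h_{k+1}\|\le2L\Big(C_0r_k^2+\frac{r_{k+1}}{3L}\Big)\le r_{k+1}.
$$

With $n_k$ fresh episodes, Markov's inequality bounds the conditional failure probability by $C/(n_kr_{k+1}^2)$. Choose $n_k=\lceil C\,2^{N-k}/(\delta r_{k+1}^2)\rceil$. The failure probabilities then sum to at most $\delta$. The radii at least halve at every step before the last, so $r_{k+1}\ge2^{N-k-2}\epsilon$. Hence $\sum_kn_k=O(\delta^{-1}\epsilon^{-2})$. ∎

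The whole local optimization thus uses the same order of episodes as one Monte Carlo estimate of the gradient with accuracy $\epsilon$.

## 4. Analytical case study

We tune a single input bound. The states are drawn independently from the density $1-|s|$ on $[-1,1]$. The reward is $R(s,a)=(1-3s)a-\beta a^2/2$ with $\beta>0$. For $|\theta|\le1/2$, the controller solves

$$
\min_u\ \tfrac12(u-s)^2+du\quad\text{s.t.}\quad u\le\theta.
$$

Its solution and value Hessian are

$$
u=\min(s-d,\theta),\qquad\Psi_{\theta\theta}=\mathbf 1\{s-d>\theta\}.
$$

Assumptions 1–3 hold with a bounded action interval. We omit the common factor $1/(1-\gamma)$ below. The deterministic policy has the gradient

$$
g(\theta)=\int_\theta^1(1-|s|)(1-3s-\beta\theta)\,ds.
$$

This is positive for $\theta<0$ and equals $-(1+\beta/2)\,\theta(1-\theta)^2$ for $\theta\ge0$. Thus $\theta^\star=0$ is the unique maximizer, and

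$$
\nabla^2J(0)=-1-\beta/2.
$$

The Gauss-Newton matrix at $\theta^\star$ is $-\beta/2$. The second-order sensitivity of the policy vanishes almost everywhere. Also $Q_{\theta a}=0$, because the action does not affect the next state. So the Gauss-Newton matrix, the approximate Hessian used by Brandner and Lucia (2024), and the complete smooth Hessian formula evaluated with pointwise sensitivities all coincide. All three miss the contribution $-1$ of the switching point $s=\theta$.

With unit steps, their common iteration map has the derivative

$$
1-\frac{1+\beta/2}{\beta/2}=-\frac2\beta
$$

at $\theta^\star$. Convergence is only linear for $\beta>2$, and the optimum is repelling for $\beta<2$. This does not contradict the earlier theorems, since this policy is neither smooth nor rich.

Formula (20) instead gives

$$
H_\tau(0)=-\frac\beta2-\frac1\tau\int_0^\tau(1-s)(1-3s)\,ds=-\frac\beta2-(1-\tau)^2,
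$$

which tends to the true Hessian. By Corollary 1(b), the Newton iteration converges locally quadratically for every $\beta>0$.

For the exploring policy, $\Psi_{dd}\Psi_{\theta\theta}=0$ and $\mathbb E_d[\omega\Psi_{\theta\theta}]=-p(s-\theta)$. The last term of (18) is therefore

$$
-\int_{-1}^1(1-|s|)(1-3s-\beta\theta)\,p(s-\theta)\,ds.
$$

This is exactly the switching term obtained by differentiating the return of the exploring policy twice.

## 5. Conclusion and future work

The action of an MPC is the gradient of its optimal value with respect to a linear cost on the first input. For continuous, strongly regular MPC solutions, this structure gives the full policy Hessian from first-order sensitivities, including the curvature at active-set changes. Under the stated plant and nonsingularity conditions, local superlinear learning therefore needs neither a rich parameterization nor second-order sensitivities.

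The convergence results are local, and their constants depend on the problem. In Theorems 1 and 3 the constants can grow as the exploration shrinks, and in Theorem 3 they can grow exponentially with the episode length. The estimators use derivatives of the plant model, so we do not claim a model-free method. We have not measured their variance or running time on a process benchmark.

Open questions include learning $Q_{\theta a}$ with a critic and combining the unbiased estimates with the Hessian averaging and trust region of Brandner, Gros and Lucia (2025). Another is nonlinear MPC whose solution jumps between local minima, which Assumption 2 excludes.
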